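# A Quantile Proof of the McAllester–Seeger PAC-Bayesian Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Simplifies the proof of Seeger's PAC-Bayesian theorem [6], which assumes a two-sided tail bound $Ce^{-\beta\phi}$ for single concepts, with $\phi$ convex and nonnegative and $\beta>1$. The tail bound is evaluated at a quantile instead of being inverted or differentiated. The same argument gives a slightly stronger bound, which for $C\ge1$ cannot be improved without further assumptions.

## 1 The McAllester–Seeger PAC-Bayesian theorem

The PAC-Bayesian theorem of McAllester [5] turns a deviation bound for one fixed concept into a bound for all distributions over concepts at once. Seeger [6] showed that this works for a general convex measure of deviation. The usual proofs have a deterministic half, which is Jensen's inequality, and a probabilistic half, which takes most of the work. We keep the first and reduce the second to one substitution and the integral of a power.

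Let $\mathcal C$ be a concept space and $\mathcal X$ a space of examples. The loss $l(c,\boldsymbol x)$ takes values in an interval $I=[a,b]$ or $[a,b)$, which may be unbounded above. All functions are assumed jointly measurable. A sample $S=(\boldsymbol x_1,\dots,\boldsymbol x_m)$ is drawn i.i.d. from a distribution $D$. A concept $c$ has *expected loss* $l(c)=\mathrm E_{\boldsymbol x\sim D}[l(c,\boldsymbol x)]<\infty$ and *empirical loss* $\hat l(c)=m^{-1}\sum_i l(c,\boldsymbol x_i)$.

We assume that there are constants $C>0$, $\beta>1$ and a convex function $\phi:I\times I\to[0,\infty]$ such that, for every concept $c$ and every $q\in I$,

$$
\begin{aligned}
\Pr\{\hat l(c)\ge q\}&\le Ce^{-\beta\phi(q,l(c))}\quad\text{if } q\ge l(c),\\
\Pr\{\hat l(c)\le q\}&\le Ce^{-\beta\phi(q,l(c))}\quad\text{if } q\le l(c).
\end{aligned}\tag{1}
$$

Seeger's assumptions imply these.[^1] He also asks that $\phi$ vanish on the diagonal and have monotonicity and differentiability properties, to which we never appeal. For losses in $[0,1]$, Hoeffding's inequality gives (1) with $C=1$, $\beta=2m$ and $\phi(q,l)=(q-l)^2$. For zero-one losses and $m\ge2$, Chernoff's inequality gives it with $C=1$, $\beta=m$ and $\phi$ the binary relative entropy.

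Fix a *prior* $P$ on $\mathcal C$ which does not depend on $S$. For a distribution $Q$ on $\mathcal C$, write

$$
\hat l(Q)=\mathrm E_{c\sim Q}[\hat l(c)],\qquad l(Q)=\mathrm E_{c\sim Q}[l(c)],\qquad \mathrm D[Q\,\|\,P]=\mathrm E_{c\sim Q}\left[\log\frac{dQ}{dP}(c)\right],
$$

with $\mathrm D[Q\,\|\,P]=\infty$ if the density does not exist. A *posterior* is any $Q$ for which these three numbers are finite, and it may depend on $S$. For other $Q$, the bounds below are vacuous or undefined.

**Theorem 1 (PAC-Bayesian theorem (McAllester [5], Seeger [6]))** *Assume (1), with $\beta>1$ and $\phi$ convex and nonnegative. For every $\delta\in(0,1)$,*

$$
\Pr_S\left\{\exists Q:\ \phi\big(\hat l(Q),l(Q)\big)\ge\frac{\mathrm D[Q\,\|\,P]+\log 2C\beta+\log\delta^{-1}}{\beta-1}\right\}<\delta, \tag{2}
$$

*where $Q$ ranges over all posteriors.*[^2]

The proof gives a little more. Under the same assumptions, for every real $t$,

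$$
\Pr_S\left\{\exists Q:\ \phi\big(\hat l(Q),l(Q)\big)\ge\frac{\mathrm D[Q\,\|\,P]+\log\beta}{\beta-1}+t\right\}\le 2Ce^{-\beta t}. \tag{3}
$$

Throughout, let

$$
\alpha=\beta-1,\qquad \Delta(c)=\phi\big(\hat l(c),l(c)\big),\qquad Z=\mathrm E_{c\sim P}\big[e^{\alpha\Delta(c)}\big].
$$

Seeger bounds $\mathrm E_S[Z]$ by finding the worst law of $\hat l(c)$ allowed by (1), using a water-filling argument. The shortest earlier route known to us combines Maurer's use of Jensen's inequality [4] with integration of the tail, as Audibert [1, appendix B] does for the one-sided Hoeffding bound. Under the general assumption (1), its probabilistic half has three steps:

1. Invert $\phi(\cdot,l)$ on each side of $l$, attending to the endpoints of its level sets, and take a union bound to get the tail of $\Delta(c)$.
2. Write $\mathrm E_S[e^{\alpha\Delta(c)}]$ as an integral of that tail, treating the initial range separately.
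3. Apply Markov's inequality to $Z$, and exclude equality to get the strict inequality in (2).

We never compute the tail of $\Delta(c)$. Instead we condition on the bad event and substitute a quantile of $\hat l(c)$ into (1). This bounds $e^{\alpha\Delta(c)}$ pointwise, and averaging that bound finishes the proof.

We begin with the deterministic half, which is Maurer's form [4] of the Donsker–Varadhan inequality. Fix $S$ and a posterior $Q$, and let $f=dQ/dP$. The function $(q,l,s)\mapsto e^{\alpha\phi(q,l)-s}$ is convex. Jensen's inequality for the $Q$-integrable vector $(\hat l(c),l(c),\log f(c))$ gives

$$
e^{\alpha\phi(\hat l(Q),\,l(Q))-\mathrm D[Q\,\|\,P]}\le \mathrm E_{c\sim Q}\left[\frac{e^{\alpha\Delta(c)}}{f(c)}\right]\le Z. \tag{4}
$$

The probabilistic half is the following lemma.

**Lemma 1** *Assume (1), with $\beta>1$. For every concept $c$ and every event $B$ of probability $p>0$,*

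$$
\mathrm E_S\big[e^{\alpha\Delta(c)}\,\big|\,B\big]\le\beta\,(2C/p)^{\alpha/\beta}.
$$

To prove it, write $\hat l=\hat l(c)$ and $l=l(c)$. Let $q(u)=\inf\{y:\Pr\{\hat l\le y\mid B\}\ge u\}$ be the quantile function of $\hat l$ given $B$. It is nondecreasing, and it maps the uniform law on $(0,1)$ to the law of $\hat l$ given $B$. Hence $\Pr\{\hat l\le q(u)\}\ge pu$ and $\Pr\{\hat l\ge q(u)\}\ge p(1-u)$. Assumption (1) applies to at least one of these probabilities, so

$$
p\min(u,1-u)\le Ce^{-\beta\phi(q(u),l)}. \tag{5}
$$

Since $1-\alpha/\beta=1/\beta$, it follows that

$$
\mathrm E_S\big[e^{\alpha\Delta(c)}\,\big|\,B\big]=\int_0^1e^{\alpha\phi(q(u),l)}\,du\le2\int_0^{1/2}\Big(\frac{C}{pu}\Big)^{\alpha/\beta}du=\beta\,(2C/p)^{\alpha/\beta},
$$

as claimed.

Now take $B=\{Z\ge\beta e^{\alpha t}\}$. By (4), it contains the event in (3). If its probability $p$ is positive, averaging the lemma over $c\sim P$ (Tonelli's theorem) gives

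$$
\beta e^{\alpha t}\le \mathrm E_S[Z\mid B]\le\beta\,(2C/p)^{\alpha/\beta},
$$

that is, $p\le2Ce^{-\beta t}$. This proves (3).

The event in (2) is the case $t=\alpha^{-1}\log(2C/\delta)$. Adding the two lines of (1) at $q=l(c)$ shows that $2C\ge1$. Thus $t>0$ and $2Ce^{-\beta t}=\delta e^{-t}<\delta$. Theorem 1 is proved. ∎

The devices in the probabilistic half are known in other settings. The integral in lemma 1 normalizes the power calibrator $\kappa u^{\kappa-1}$, with $\kappa=1/\beta$, which turns p-values into e-values (see [8] and the references there). Averaging a sum over its own level set is the classical way to prove the triangle inequality, up to a constant, in weak $L^r$ (see the exercises to section 1.1 of [3]). For a finitely supported prior, the resulting tail bound on $Z$ also follows from Vovk and Wang's theorem on generalized means of p-values [7], with exponent $1/\beta-1$. Our contribution is to use these devices directly on (1), in place of the three steps listed above.

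We have not seen (3) stated in the PAC-Bayesian literature. At confidence $1-\delta$, it divides the term $\log(2C/\delta)$ by $\beta$, where (2) divides it by $\beta-1$. Blanchard and Fleuret [2, proposition 3] obtain a bound with a similar pair of denominators. Theirs concerns a single concept drawn from the posterior, and its failure probability includes that draw.

One-sided bounds need no new argument. If the second line of (1) holds for all $q\in I$, then (5) holds with $u$ in place of $\min(u,1-u)$, and (3) holds with $C$ in place of $2C$. For losses in $[0,1]$, the choice $\phi(q,l)=\max(l-q,0)^2$, $C=1$, $\beta=2m$ recovers the form of McAllester's bound proved in [1].

### 1.1 Sharpness

This subsection is not needed for theorem 1. It shows that the short proof loses nothing in the worst case.

**Proposition 1** *Let $\beta>1$, $C\ge1$ and $\eta>0$, and let $t$ satisfy $p:=2Ce^{-\beta t}\le1$. There is a problem with bounded loss, $m=1$ and $\phi(q,l)=|q-l|$ which satisfies (1), and in which, with probability at least $p$, some posterior has*

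$$
\phi\big(\hat l(Q),l(Q)\big)\ge\frac{\mathrm D[Q\,\|\,P]+\log\beta}{\beta-1}+t-\eta .
$$

For the proof, note that $t>0$, and choose $M>0$ with $e^{-M}\le\eta$. Let $P$ be uniform on $\mathcal C=\mathbb R/\mathbb Z$. An example is a pair $\boldsymbol x=(\sigma,w)$ with independent coordinates. Here $w$ is uniform on $\mathbb R/\mathbb Z$, and $\sigma$ equals $1,-1,0$ with probabilities $p/2,\,p/2,\,1-p$. Let $v\in(0,1]$ represent $c+w$, and set

$$
T=\beta^{-1}\log(1/v),\qquad l(c,\boldsymbol x)=t+M+\sigma\big(t+\min(T,M)\big).
$$

The loss lies in $[0,2(t+M)]$, and $l(c)=t+M$ by symmetry. For fixed $c$, the variable $T$ is exponential with rate $\beta$. A deviation of at least $s>0$ in a given direction therefore has probability at most $(p/2)e^{-\beta(s-t)}=Ce^{-\beta s}$. The case $s=0$ is covered by $C\ge1$, so (1) holds.

For fixed $\boldsymbol x$, the variable $T$ is again exponential with rate $\beta$ when $c\sim P$. Let $dQ/dP=e^{\alpha T}/\beta$. Under $Q$ it is exponential with rate $1$, so $\mathrm D[Q\,\|\,P]=\alpha-\log\beta$, and the right-hand side in the proposition equals $1+t-\eta$. On the event $\sigma\ne0$, which has probability $p$, the left-hand side equals

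$$
t+\mathrm E_{c\sim Q}[\min(T,M)]=t+1-e^{-M}\ge 1+t-\eta.
$$

This proves the proposition. ∎

Consequently, for given $\beta>1$ and $C\ge1$, the threshold in (3) cannot be lowered by any constant $\gamma>0$. With $\eta=\gamma/2$, the lowered bound at $t+\gamma/2$ would give $p\le pe^{-\beta\gamma/2}$. This statement concerns the whole class of tail bounds (1), and particular losses allow more. For losses in $[0,1]$, the binary relative entropy and $m\ge8$, Maurer [4] obtains the logarithmic term $\log(2\sqrt m)$ with denominator $m$.

[^1]: We make two conventions of [6] explicit. The condition $\beta>1$ is needed there to divide by $\beta-1$. Also, $\phi$ is introduced there on the open square but is evaluated on its boundary, so we include the boundary from the start and allow the value $\infty$.

[^2]: The proof places each of the events in (2) and (3) inside a measurable event which obeys the stated bound. No measurability of $Q$ as a function of $S$ is required.
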